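# Serial dependence and the limits of GLS in panel nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric regression on a common regressor is considered for a fixed effects panel whose disturbances are known only to have zero mean given the current regressor. The generalized least squares (GLS) estimate of Lee and Robinson (2015) uses cross-sectional dependence but not serial dependence. We find how much more the latter can yield when estimates must tolerate a vanishing amount of feedback between regressors and disturbances. The setting has $N\le T$ units and weakly dependent, conditionally Gaussian disturbances with an idiosyncratic component. Below an explicit threshold for $N$, no regular estimate has smaller asymptotic variance than GLS, even if the dependence is known. The threshold is sharp. Above it, given strong enough common shocks, the rate of convergence can improve. The best possible rate is obtained, and a feasible estimate attains it in examples with serially uncorrelated disturbances. In one example an error of order $T^{-2/5}$ falls to $(NT)^{-2/7}$.

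*JEL classification:* C13, C14, C23

*Keywords:* Panel data; Nonparametric regression; Contemporaneous exogeneity; Efficiency bound; Minimax rate

## 1. Introduction

Weak serial dependence usually leaves the limit distribution of a kernel regression estimate unchanged (Robinson, 1983), and much work has sought estimates that put it to use. Xiao et al. (2003) and Linton and Mammen (2008) reduced variance by prewhitening; Wang (2003) exploited correlation within clusters; Martins-Filho and Yao (2009) treated general parametric error covariances. These gains rest on restrictions linking disturbances to regressors at other dates, whose importance in parametric models was stressed by Pepe and Anderson (1994). Robinson (2012) instead used cross-sectional correlation, to estimate a common trend. Lee and Robinson (2015), henceforth LR, did the same for a common stochastic regressor. They allowed serial dependence and required only contemporaneous exogeneity, but their estimate makes no use of the serial dependence. We ask how much is lost as a result.

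The model is

$$Y_t=\lambda+m(Z_t)1_N+U_t,\qquad E(U_t\mid Z_t)=0,\qquad t=1,\dots,T. \tag{1}$$

Here $Y_t$ and $U_t$ are $N$-vectors, $1_N$ is a vector of ones, the fixed effects satisfy $1_N'\lambda=0$, and $Z_t\in\mathbb R^q$. The function $m$ has $s$ bounded derivatives and is to be estimated at a point $z$. Write

$$\Omega(u)=E(U_tU_t'\mid Z_t=u),\qquad \nu(u)=\{1_N'\Omega(u)^{-1}1_N\}^{-1},\qquad \nu=\nu(z).$$

The GLS estimate combines the units with weights $\nu\Omega(z)^{-1}1_N$, renormalizes $\lambda$ accordingly, and smooths with kernel $K$ and bandwidth $a$. Its asymptotic variance in the theory of LR is

$$\frac{\kappa\nu}{Ta^qf(z)},\qquad \kappa=\int K^2, \tag{2}$$

where $f$ is the density of $Z_t$. Balancing (2) against squared bias gives the bandwidth $a_0=(\nu/T)^{1/(2s+q)}$ and an error of order $a_0^s$.

Let $p\ge0$ measure the smoothness of the conditional autocovariances in the regressor, with $p=0$ imposing none. Define

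$$N^*=\Big(\frac T\nu\Big)^{\frac{2p+q}{2s+q}},\qquad 
a_*=\max\Big[(NT)^{-\frac1{2s+q}},\ \min\Big\{a_0,\Big(\frac{\nu}{NT}\Big)^{\frac1{2s+2p+2q}}\Big\}\Big]. \tag{3}$$

We take $N\le T$ and $Ta_*^q\to\infty$, and require estimates to withstand small feedback compatible with (1). For the conditionally Gaussian processes of Section 2 we show the following.

* If $N/N^*\to0$, then at every such process no regular estimate improves on (2), even by a constant factor. This can fail when $N$ is of order $N^*$.
* At every such process, the local minimax error is at least of order $a_*^s$.
* For some such processes, a feasible estimate attains $a_*^s$. This is $o(a_0^s)$ exactly when $N/N^*\to\infty$ and $N\nu\to\infty$.

The lower bounds hold separately for each dependence structure, treated as known. They therefore do not follow by specializing to independent observations, as in the usual minimax argument (Tsybakov, 2009) or the efficiency theory of Chamberlain (1987).

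The gain is possible because the regressor is common. Contrasts between units do not involve $m$, so (1) supplies $N-1$ conditional moment restrictions that are free of it. Each carries little information about neighbouring periods, but together they can carry much.

Several ingredients have precedents. Qian and Schmidt (1999) improved parametric estimates by moment conditions free of the parameter; Chen and Santos (2018) related the scope for efficiency gains to local overidentification; perturbing a dependent process in the direction of a summed influence function appears in Greenwood and Wefelmeyer (1995). The role of $p$ resembles that of the degree of ill-posedness in Hall and Horowitz (2005). Ablay et al. (2026) also ask when a large cross-section improves precision under aggregate shocks. They study differences between the responses of units, and their gain requires a correctly specified dynamic model.

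Section 2 gives the lower bounds, Section 3 the feasible estimate, and Section 4 the examples establishing sharpness. The theorems are proved in Appendix A, using lemmas in Appendix B.

## 2. Lower bounds for nonparametric regression estimation

Limits are taken as $T\to\infty$. Both $N$ and the law $P$ of the process may vary with $T$. The density $f$, a neighbourhood $\mathcal Z$ of $z$, and the generic positive constants $C,c$ do not. Norms are Euclidean, or Frobenius for matrices. For an integer $s\ge1$, let $\mathcal M$ be the class of functions whose partial derivatives of orders $0,\dots,s$ are continuous and bounded by a fixed positive constant.

**Assumption 1.** $(S_t,U_t)$, $t\in\mathbb Z$, is stationary, and $Z_t$ is a function of the possibly unobserved state $S_t$. The density $f$ is bounded, and is continuous and positive at $z$. For $j\ne0$, the conditional density of $Z_{t+j}$ given $Z_t=x$ satisfies $f_j(u\mid x)\le C$.

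**Assumption 2.** $U_t=V_t+\varepsilon_t$, where the $\varepsilon_{it}$ are independent standard normal variables, independent of $(S,V)$. Given the whole path $S$, the process $V$ is Gaussian with mean zero, and $E(U_{it}^2\mid S)\le C$. The conditional correlation of any linear combination of $U_t$ with any linear combination of $U_{t+j}$ is at most $C(1+|j|)^{-2}$ in absolute value.

Assumption 2 allows dynamic factors, state-dependent loadings and bounded stochastic volatility. The unit variance of $\varepsilon_{it}$ fixes the scale. It follows that $1/N\le\nu\le C$.

Introduce the standardized GLS disturbance $\zeta_t=\nu^{1/2}1_N'\Omega(Z_t)^{-1}U_t$. It satisfies

$$E(U_t\zeta_t\mid Z_t)=\nu^{1/2}1_N,\qquad E(\zeta_t^2\mid Z_t)=\nu/\nu(Z_t). \tag{4}$$

**Assumption 3.** $\nu(u)/\nu\to1$ as $u\to z$, uniformly in $T$, and $E(\zeta_t^2\mid S)\le C$ when $Z_t\in\mathcal Z$.

Serial dependence enters through the $N$-vector

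$$\gamma(x,u)=\sum_{j\ne0}E(U_t\zeta_{t+j}\mid Z_t=x,Z_{t+j}=u)\,f_j(u\mid x),\qquad u\in\mathcal Z .$$

**Assumption 4.** For a real $p\ge0$ there is a polynomial $\pi(x,u)$ in $u$, of degree at most $p$ and with vector coefficients in $L^2(f)$, such that

$$\int\|\gamma(x,u)-\pi(x,u)\|^2f(x)\,dx\le C(1+N\|u-z\|^{2p}),\qquad u\in\mathcal Z .$$

The elements of $\gamma$ are bounded under Assumptions 1–3, so Assumption 4 always holds with $p=0$.

**Assumption 5.** $N\le T$ and $Ta_*^q\to\infty$.

The second condition follows from the first if $q<2s$.

Assumption 2 makes $Z$ strictly exogenous under $P$, but a user of (1) does not know this. We therefore surround $P$ by nearby laws that also satisfy (1). Fix $L\le\infty$ such that $E(U_tU_{t+j}'\mid S)$ depends only on $S_{t-L},\dots,S_{t+L}$ and vanishes for $|j|>L$. The choice $L=\infty$ is always available. Let $\mathcal F_a(P)$ consist of the laws of $(Z_t,U_t+\mu_t)$, where the *feedback* $\mu_t$ is a time-invariant function of $S_{t-L},\dots,S_{t+L}$ such that

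$$E(\mu_t\mid Z_t)=0,\qquad \max_i\mu_{it}^2\le\frac1{Ta^q},\qquad E(\mu_t\mu_t'\mid Z_t)\preceq\frac{\Omega(Z_t)}{Ta^q}. \tag{5}$$

Feedback leaves unchanged the law of the regressors and all covariances given $S$. It increases $\Omega$ by a factor of at most $1+(Ta^q)^{-1}$. If $L<\infty$, the perturbed process also inherits the mixing rate of $(S_t,U_t)$.

To compare variances we hold bias fixed. Let $K\in L^2$ be nonzero. Let $\ell_T$ be linear functionals such that $\ell_T\{\phi((\cdot-z)/a)\}\to\int K\phi$ for every $\phi\in C_c^\infty$. Examples are $\ell_T(m)=\int K(u)m(z+au)\,du$ and the usual centring constant of a Nadaraya–Watson estimate.

Fix $\lambda$, and fix $m$ with $2m\in\mathcal M$. Call an estimate $\hat m$ *regular with variance* $\varsigma^2$ if

$$(Ta^q/\nu)^{1/2}\{\hat m-\ell_T(m_T)\}\to_d \mathcal N(0,\varsigma^2)$$

along every sequence of laws in $\mathcal F_a(P)$ and regression functions $m_T\in\mathcal M$ with $\sup|m_T-m|\le a^s$. The estimate may be nonlinear, and may depend on $P$, $m$ and $\lambda$.

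**Theorem 1.** *Let Assumptions 1–5 hold, with $a\asymp a_0$ and $N/N^*\to0$. Then every regular estimate has $\varsigma^2\ge\kappa/f(z)$.*

Theorem 1 covers fixed $N$ without any smoothness of $\gamma$. If $p\ge s$ it covers all $N=o(T)$. One can take $p=s$, for instance, when the $Z_t$ are independent of each other and of $U$, and $f$ has $s$ bounded derivatives. Then no method that improves on (2) by prewhitening can be regular.

The next bound needs no regularity.

**Theorem 2.** *Under Assumptions 1–5 there is $c>0$ such that, for any given $\lambda$,*

$$\liminf_{T\to\infty}\ \inf_{\hat m}\ \sup_{m\in\mathcal M,\ Q\in\mathcal F_{a_*}(P)}\Pr\nolimits_{m,Q}\big(|\hat m-m(z)|\ge c\,a_*^s\big)\ge\tfrac14 .$$

Both theorems allow $\lambda=0$, so they do not depend on how the fixed effects are normalized. The room left for improvement can be read from

$$\frac{a_*}{a_0}=\max\Big[(N\nu)^{-\frac1{2s+q}},\ \min(1,N^*/N)^{\frac1{2s+2p+2q}}\Big].$$

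In particular, no gain in rate is possible when $\Omega(z)$ has bounded eigenvalues, since $N\nu$ is then bounded.

## 3. Feasible improved estimation

We now use next period's contrasts to predict, and remove, the noise in a local polynomial fit. Assumptions 1–5 are not needed in this section. Write $\bar Y_t,\bar U_t$ for cross-sectional averages, and put $\Pi=I-1_N1_N'/N$.

**Assumption 6.** Model (1) holds, $f$ is as in Assumption 1, and $E(\bar U_t^2\mid Z_t)\le v$ when $Z_t\in\mathcal Z$. For known constants $M$ and $C_0$, the process $(Z_t,U_t)$ is stationary and $M$-dependent, and

$$E(\|U_{t+1}\|^2A^2)\le C_0N\,EA^2 \tag{6}$$

for every affine function $A$ of $(U_t,U_{t+1})$ whose coefficients are bounded functions of $(Z_t,Z_{t+1})$.

The number $v$ may depend on $T$. Condition (6) holds for uniformly bounded disturbances. It also holds if, given $S$, they are jointly Gaussian with bounded means and variances. This follows from the Cauchy–Schwarz inequality, because $EX^4\le3(EX^2)^2$ for Gaussian $X$.

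Let $z_a$ be a point of $a\mathbb Z^q$ nearest to $z$. Let $r(u)$ be the vector of monomials in $(u-z_a)/a$ of degree less than $s$, and put

$$k(u)=K_0\{(u-z_a)/a\}\,r(u).$$

Here $K_0\ge0$ is infinitely differentiable, not identically zero, and supported on $[-1,1]^q$. Choose a function $\chi$ with $|\chi|\le1$.

As only rates are at issue, we thin the sample. Put $n=\lfloor T/\{3(M+2)\}\rfloor$, and divide the dates $1+(M+2)j$, $0\le j<3n$, into sets $I_1,I_2,I_3$ of size $n$. The pairs of observations $(t,t+1)$ starting at these dates are independent and identically distributed. Let $\mathbb A_j$ denote averaging over $t\in I_j$.

*Step 1.* Compute

$$\hat G=\mathbb A_1k(Z_t)r(Z_t)',\quad \tilde\beta=\hat G^{-1}\mathbb A_1k(Z_t)\bar Y_t,\quad \hat\lambda=\mathbb A_1\Pi Y_t,\quad \bar\chi=\mathbb A_1\chi(Z_t),$$

using a generalized inverse if necessary. For $t\in I_2\cup I_3$ form

$$y_t=k(Z_t)\{\bar Y_t-r(Z_t)'\tilde\beta\},\qquad x_t=\{\chi(Z_{t+1})-\bar\chi\}(\Pi Y_{t+1}-\hat\lambda).$$

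*Step 2.* Start from the zero matrix $H_0$. With $t$ the $j$th date in $I_2$, set

$$H_j=H_{j-1}+\eta\,x_t(y_t-H_{j-1}'x_t)',\qquad \eta=\{16(C_0+1)N\}^{-1}.$$

Let $\hat H=n^{-1}\sum_{j=0}^{n-1}H_j$.

*Step 3.* Define

$$\hat m(z)=r(z)'\big\{\tilde\beta+\hat G^{-1}\mathbb A_3(y_t-\hat H'x_t)\big\}. \tag{7}$$

To describe the accuracy of (7), put $W_t=\{\chi(Z_{t+1})-E\chi(Z_{t+1})\}\Pi U_{t+1}$ and

$$\mathcal E=a^{-q}\min_H\Big\{E\|k(Z_t)\bar U_t-H'W_t\|^2+\frac NT\|H\|^2\Big\}.$$

**Theorem 3.** *Let Assumption 6 hold, with $a\to0$ and $Ta^q\to\infty$. Then*

$$\{\hat m(z)-m(z)\}^2=O_p\Big(a^{2s}+\frac{\mathcal E}{Ta^q}+\frac{v}{(Ta^q)^2}\Big),$$

*uniformly in $\lambda$, in $m\in\mathcal M$, and in laws sharing $f$, $M$ and $C_0$.*

Taking $H=0$ shows that $\mathcal E\le Cv$. Thus (7) always attains the usual rate for smoothing $\bar Y_t$, whatever the feedback, and it requires no model for the dependence.

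## 4. Attainability of the bounds

Let the $Z_t$ be uniform on $[0,1]^q$, let the $F_t$ and $\varepsilon_{it}$ be standard normal, and let all these variables be independent. Take $z\in(0,1)^q$. Put $\chi(u)=1$ if $u_1>1/2$ and $\chi(u)=-1$ otherwise. Given a sequence $\nu\in[1/N,C]$, set $\sigma^2=\nu-1/N$ and

$$U_t=\sigma F_t1_N+\chi(Z_t)\psi(Z_{t-1})F_{t-1}+\varepsilon_t, \tag{8}$$

where the $N$-vector $\psi$ has uniformly bounded elements and $1_N'\psi=0$. A common shock first affects all units equally. One period later it has a redistributive effect, which depends on the regressor. We take $S_t=Z_t$ and $L=1$.

The disturbances (8) are 1-dependent and serially uncorrelated. The matrix

$$\Omega(u)=\sigma^21_N1_N'+E\psi(Z_t)\psi(Z_t)'+I$$

is constant in $u$, and $\Omega1_N=N\nu1_N$. Hence $\nu$ has its earlier meaning, and the GLS combination is the simple average. Moreover, the $\bar U_t$ are independent $\mathcal N(0,\nu)$ variables, independent of $Z$. The series $(Z_t,\bar Y_t)$ is thus an ordinary Gaussian regression, and no estimate based on it alone improves uniformly on $a_0^s$.

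**Theorem 4.** *Let Assumption 5 hold, and let $P$ be the law defined by (8).*

*(i) For every $p\ge0$, $q$ and $s$ there are loadings $\psi$, not depending on $z$, for which Assumptions 1–4 hold and the estimate (7) with $a=a_*$ satisfies*

$$\hat m(z)-m(z)=O_p(a_*^s)$$

*uniformly in $\lambda$, $m\in\mathcal M$ and $Q\in\mathcal F_{a_*}(P)$.*

*(ii) For $q=1$ and $p=1/2$, the same conclusions hold, for every $s$, with*

$$\psi(u)=\Pi\big(1(u\ge1/N),\,1(u\ge2/N),\dots,1(u\ge1)\big)'. \tag{9}$$

The loadings in (i) depend on the bandwidth. Those in (9) do not: each unit simply reacts once the regressor passes its own threshold. With (9), $s=2$ and $\nu=1$, Theorems 2 and 4 give the local minimax rate

$$T^{-2/5}\quad\text{for }N\le T^{2/5},\qquad\qquad (NT)^{-2/7}\quad\text{for }T^{2/5}\le N\le T.$$

GLS remains at $T^{-2/5}$ throughout. When $N/T^{3/4}\to\infty$, the estimate (7) converges faster than $T^{-1/2}$, despite the common shock and the unknown fixed effects.

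Finally, the condition $N/N^*\to0$ in Theorem 1 cannot be weakened to $N=O(N^*)$.

**Theorem 5.** *Let Assumption 5 hold, with $a\asymp a_0$, $K\in C_c^\infty$ and $\ell_T(m)=\int K(u)m(z+au)\,du$. Suppose that $\kappa Na^{2p+q}\to\alpha\in(0,\infty)$ and $(N\nu)^{-1}\to\omega\in[0,1)$. Then there is a process (8) satisfying Assumptions 1–4 at which some regular estimate has*

$$\varsigma^2=\kappa\Big(\omega+\frac{1-\omega}{1+\alpha}\Big)<\frac{\kappa}{f(z)} .$$

Theorems 4 and 5 show that the lower bounds cannot be raised over the class of Section 2. They do not assert that a gain is available at every process in that class.

## Appendix A. Proofs of Theorems 1–5

We write KL for Kullback–Leibler divergence. Call $\phi$ *admissible* if $\phi\in C_c^\infty(\mathbb R^q)$ and $\phi$ is orthogonal to all polynomials of degree at most $p$.

**Proof of Theorem 1.** Fix an admissible $\phi$, and apply Lemma 2 with $\theta=c(Ta^q)^{-1/2}$. Since $\nu/(Ta^q)\asymp a^{2s}$, a small enough fixed $c$ ensures that $m+\delta\in\mathcal M$, that $\sup|\delta|\le a^s$, and that the feedback satisfies (5). Since $Na^{2p+q}\asymp N/N^*\to0$, the lemma gives

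$$\limsup 2\,\mathrm{KL}\le c^2f(z)\int\phi^2 .$$

By regularity, $(Ta^q/\nu)^{1/2}\{\hat m-\ell_T(m)\}$ tends to $\mathcal N(0,\varsigma^2)$ under $(m,P)$. Under the alternative it tends to $\mathcal N(c\int K\phi,\varsigma^2)$.

Divergence does not increase on passing to a statistic, and it is jointly lower semicontinuous under weak convergence (Posner, 1975). Hence

$$\Big(\int K\phi\Big)^2\le\varsigma^2f(z)\int\phi^2 .$$

This includes the case $\varsigma=0$, since distinct point masses have infinite divergence. Now let $\phi\to K$ in $L^2$, using Lemma 1. ∎

**Proof of Theorem 2.** Put $a=a_*$. By Lemma 1, choose an admissible $\phi$ with $\phi(0)\ne0$. For small $c$, the function $\delta=ca^s\phi((\cdot-z)/a)$ belongs to $\mathcal M$. We compare $(0,P)$ with an alternative having regression function $\delta$.

Suppose first that $a=(NT)^{-1/(2s+q)}$, and use no feedback. Given $S$, the covariance matrix of the stacked disturbances is at least the identity. Therefore

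$$2\,\mathrm{KL}\le NT\,E\delta(Z_t)^2\le Cc^2 .$$

Otherwise (3) gives $Ta^{2s+q}\le\nu$ and $NTa^{2s+2p+2q}\le\nu$. Apply Lemma 2 with $\theta=ca^s\nu^{-1/2}$. Since $\theta\le c(Ta^q)^{-1/2}$, condition (5) holds for small $c$. Also

$$\mathrm{KL}\le C\theta^2Ta^q(1+Na^{2p+q})\le Cc^2 .$$

In both cases choose $c$ so that $\mathrm{KL}\le1/2$. By Pinsker's inequality the total variation distance is at most $1/2$. The two values of $m(z)$ differ by $c|\phi(0)|a^s$. Under one of the two laws, any estimate therefore errs by at least half this amount with probability at least $1/4$. ∎

**Proof of Theorem 3.** Every stochastic bound below comes from Markov's inequality, with constants that have the stated uniformity. Note that $n\asymp T$.

Let $r(u)'\beta$ be the Taylor polynomial of $m$ at $z_a$. Its error is $O(a^s)$ at $z$ and on the support of $k$. For $G=Ek(Z_t)r(Z_t)'$, the matrix $a^{-q}G$ has a positive definite limit, and $\hat G-G=O_p\{(a^q/T)^{1/2}\}$. Thus

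$$\hat G^{-1}=O_p(a^{-q}),\qquad I-\hat G^{-1}G=O_p\{(Ta^q)^{-1/2}\},\qquad \|\tilde\beta-\beta\|^2=O_p(R), \tag{A.1}$$

where $R=a^{2s}+v/(Ta^q)$.

Put $\Delta=\hat\lambda-\lambda=\mathbb A_1\Pi U_t$. Taking $A=1$ in (6) gives $E\|\Delta\|^2\le C_0N/n$. Also $\bar\chi-E\chi=O_p(T^{-1/2})$.

Let $E_1$ denote expectation given the first subsample. For $t\in I_2\cup I_3$,

$$x_t-W_t=(E\chi-\bar\chi)\Pi U_{t+1}-\{\chi(Z_{t+1})-\bar\chi\}\Delta .$$

It follows that

$$E_1\|x_t-W_t\|^2=O_p(N/T),\qquad E_1\|y_t-k(Z_t)\bar U_t\|^2=O_p(a^qR). \tag{A.2}$$

By (1), $E_1x_t=(\bar\chi-E\chi)\Delta$, so

$$\|E_1x_t\|^2=O_p(N/T^2). \tag{A.3}$$

For nonrandom $H$ define $J(H)=E_1\|y_t-H'x_t\|^2+(N/T)\|H\|^2$. Evaluating $J$ at the minimizer in the definition of $\mathcal E$ and using (A.2), we obtain $\min J=O_p\{a^q(\mathcal E+R)\}$.

With probability tending to one, $\|\Delta\|^2\le N$. On that event $\|x_t\|^2\le8(\|U_{t+1}\|^2+N)$. By (6), Lemma 3 then applies conditionally to each column of the recursion in Step 2. Since $(n\eta)^{-1}\asymp N/T$,

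$$J(\hat H)=O_p\{a^q(\mathcal E+R)\}. \tag{A.4}$$

Given the first two subsamples, $\mathbb A_3(y_t-\hat H'x_t)$ has a covariance matrix with trace at most $J(\hat H)/n$. Its mean is

$$G(\beta-\tilde\beta)+O(a^{s+q})-\hat H'E_1x_t .$$

By (A.3) and (A.4), the last term has squared norm $O_p\{a^q(\mathcal E+R)/T\}$. The vector in braces in (7) therefore differs from $\beta$ by

$$(I-\hat G^{-1}G)(\tilde\beta-\beta)+O_p\Big\{a^s+\Big(\frac{\mathcal E+R}{Ta^q}\Big)^{1/2}\Big\}.$$

The result follows from (A.1), since $r(z)$ is bounded. ∎

**Proof of Theorem 4.** Put $a=a_*$. Under (8), $\zeta_t=\nu^{-1/2}(\sigma F_t+\bar\varepsilon_t)$. Assumptions 1–3 follow directly, and

$$\gamma(x,u)=\sigma\nu^{-1/2}\chi(x)\psi(u).$$

In each case we verify Assumption 4. We also show that, for a constant $C_1\ge1$, whenever $Na^{2p+q}\ge C_1$ each element $k_l$ of $k$ admits a vector $h$ with

$$1_N'h=0,\qquad \|h\|^2+E\{\sigma k_l(Z_t)-h'\psi(Z_t)\}^2\le\frac{C\nu}{Na^{2p}}. \tag{A.5}$$

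*Case (i).* List as $g_1,\dots,g_D$ the elements of $k$ obtained as the centre $z_a$ ranges over $a\mathbb Z^q\cap[-1,2]^q$. Choose $C_1$ so that $D<C_1a^{-q}$. If $Na^{2p+q}<C_1$, take $\psi=0$.

Otherwise $D<N$. For $j\le D$, let $e_j$ have elements $\sqrt2\cos\{\pi j(i-\tfrac12)/N\}$, $i=1,\dots,N$. These vectors are orthogonal to each other and to $1_N$, and $\|e_j\|^2=N$. Define

$$\psi(u)=a^p\sum_{j=1}^De_jg_j(u).$$

Boundedly many supports contain any given $u$. The derivatives of $\psi_i$ of order $d$ are therefore $O(a^{p-d})$, uniformly in $i$ and $u$. In particular $\psi_i$ is bounded, which gives Assumption 4 when $p=0$.

For $p>0$ put $d=\lceil p\rceil$. Between $z$ and $u$, the derivatives of order $d-1$ change by at most

$$C\min(a^{p-d+1},\,a^{p-d}\|u-z\|)\le C\|u-z\|^{p-d+1}.$$

Taylor's theorem gives Assumption 4.

If $k_l=g_j$, take $h=\sigma a^{-p}e_j/N$. Then $h'\psi=\sigma k_l$ and $\|h\|^2=\sigma^2/(Na^{2p})$, which proves (A.5).

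*Case (ii).* We have $\|\psi(u)-\psi(z)\|^2\le1+N|u-z|$. So Assumption 4 holds with $p=1/2$ and $\pi(x,u)=\gamma(x,z)$.

Suppose $Na^2\ge1$, and take

$$h_i=\sigma\{k_l(i/N)-k_l((i-1)/N)\}.$$

For small $a$, $k_l(0)=k_l(1)=0$. Hence $1_N'h=0$ and $h'\psi(u)=\sigma k_l(\lfloor Nu\rfloor/N)$. The vector $h$ has $O(Na)$ nonzero elements, each $O\{\sigma/(Na)\}$. The function $\sigma k_l-h'\psi$ is $O\{\sigma/(Na)\}$ and vanishes outside an interval of length $O(a)$. This proves (A.5).

*Completion of both cases.* Every $Q\in\mathcal F_a(P)$ is 2-dependent. Given $Z$, its disturbances are Gaussian with bounded means and variances. For large $T$, Assumption 6 therefore holds with $v=2\nu$ and a common $C_0$. In particular $\mathcal E\le C\nu$.

Suppose $Na^{2p+q}\ge C_1$, and use the vectors in (A.5) as the columns of $H$. Under $Q$, the $l$th prediction error in the definition of $\mathcal E$ is

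$$\{\sigma k_l(Z_t)-h'\psi(Z_t)\}F_t+k_l(Z_t)\bar\varepsilon_t-\chi(Z_{t+1})h'\varepsilon_{t+1}+k_l(Z_t)\bar\mu_t-\chi(Z_{t+1})h'\mu_{t+1}.$$

The first three terms have second moments at most $C\{\nu/(Na^{2p})+a^q/N\}$.

By (A.5), $h'\Omega h=E(h'\psi)^2+\|h\|^2\le C\nu a^q$. By (5), the last two terms therefore have second moments at most $C\nu/T$. This is at most $C\nu/(Na^{2p})$, because $N\le T$. The penalty $(N/T)\|h\|^2$ obeys the same bound.

Combining these bounds with $\mathcal E\le C\nu$, we have for all $N\le T$

$$\mathcal E+\frac v{Ta^q}\le C\Big[\frac1N+\nu\min\Big\{1,\frac1{Na^{2p+q}}\Big\}\Big].$$

By (3), the right side is $O(Ta^{2s+q})$. Theorem 3 completes the proof. ∎

**Proof of Theorem 5.** Take $\psi(u)=a^pK\{(u-z)/a\}e_1$, with $e_1$ as above. Assumptions 1–4 follow as in case (i). Put

$$K_t=K\{(Z_t-z)/a\},\qquad \vartheta=\frac{\alpha}{1+\alpha},\qquad h=\frac{\vartheta\sigma a^{-p}e_1}{N},$$

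and define

$$\hat m=\ell_T(m)+\frac1{Ta^q}\sum_{t<T}\big[K_t\{\bar Y_t-m(Z_t)\}-\chi(Z_{t+1})h'(Y_{t+1}-\lambda)\big].$$

Consider any sequence allowed in the definition of regularity. The regression function contributes $\ell_T(m_T-m)+o_p(a^s)$ to the second term.

The feedback terms in the sum have mean zero and are finitely dependent. As in the preceding proof, their second moments are $O(\nu/T)$. They contribute $O_p\{\nu^{1/2}/(Ta^q)\}=o_p(a^s)$.

The remaining summands are

$$(1-\vartheta)\sigma K_tF_t+K_t\bar\varepsilon_t-\chi(Z_{t+1})h'\varepsilon_{t+1}.$$

Given $Z$, all these terms are independent centred Gaussian variables, because $h'1_N=0$. The conditional variance of their sum, divided by $Ta^q\nu$, tends in probability to

$$\kappa\big[\omega+(1-\omega)\{(1-\vartheta)^2+\vartheta^2/\alpha\}\big].$$

The expression in braces equals $1/(1+\alpha)$, and $f(z)=1$. ∎

## Appendix B. Lemmas 1–3

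**Lemma 1.** *Admissible functions are dense in $L^2(\mathbb R^q)$, and some admissible function is nonzero at the origin.*

**Proof.** Take $g\in C_c^\infty$ with integral one and zero moments of orders $1,\dots,\lfloor p\rfloor$. Put $g_R=R^{-q}g(\cdot/R)$. For any $\phi_0\in C_c^\infty$, the function $\phi_0-\phi_0*g_R$ is admissible. By Young's inequality, $\phi_0*g_R\to0$ uniformly and in $L^2$ as $R\to\infty$. ∎

The next lemma constructs the least favourable feedback. Each disturbance is shifted by its conditional covariance with a local GLS score. This imitates a change in $m$, at the information cost that corresponds to (2). It also creates a small unwanted conditional mean in each of the $N$ series. The cost of removing those means determines $N^*$.

**Lemma 2.** *Let Assumptions 1–4 hold, with $N\le T$ and $a\to0$. For admissible $\phi$ and any sequence $\theta>0$, put $\delta(u)=\theta\nu^{1/2}\phi\{(u-z)/a\}$. There is a time-invariant function $\mu_t$ of $S_{t-L},\dots,S_{t+L}$ such that*

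$$E(\mu_t\mid Z_t)=0,\qquad |\mu_{it}|\le C\theta,\qquad E(\mu_t\mu_t'\mid Z_t)\preceq C\theta^2\Omega(Z_t). \tag{B.1}$$

*The divergence between the laws of the sample under $(m+\delta,U+\mu)$ and under $(m,U)$ satisfies*

$$(2\,\mathrm{KL})^{1/2}\le\theta(Ta^q)^{1/2}\Big[\Big\{f(z)\int\phi^2\Big\}^{1/2}+o(1)+C(Na^{2p+q})^{1/2}\Big]. \tag{B.2}$$

*Here $C$ and the $o(1)$ term may depend on $\phi$, but not on $\theta$.*

**Proof.** Write $\phi_t=\phi\{(Z_t-z)/a\}$ and $\rho_j=(1+|j|)^{-2}$. Take $T$ so large that $\phi_t\neq0$ implies $Z_t\in\mathcal Z$. Define

$$d_t=\theta\sum_{\tau\in\mathbb Z}\phi_\tau E(U_t\zeta_\tau\mid S),\qquad \mu_t=d_t-E(d_t\mid Z_t).$$

These depend only on $S_{t-L},\dots,S_{t+L}$. By Assumptions 2 and 3, for every vector $e$,

$$|\phi_\tau E(e'U_t\zeta_\tau\mid S)|\le C\rho_{t-\tau}|\phi_\tau|\,[E\{(e'U_t)^2\mid S\}]^{1/2}. \tag{B.3}$$

So the series converges, $|d_{it}|\le C\theta$, and $d_td_t'\preceq C\theta^2E(U_tU_t'\mid S)$. This proves (B.1).

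Separating the term $\tau=t$ and using (4), we find

$$E(d_t\mid Z_t)=\delta(Z_t)1_N+b(Z_t),\qquad b(x)=\theta\int\gamma(x,u)\,\phi\Big(\frac{u-z}a\Big)du .$$

The alternative therefore shifts $Y_t$ by $\delta(Z_t)1_N+\mu_t=d_t-b(Z_t)$.

Stack the $d_t$ and the $b(Z_t)$ over $t=1,\dots,T$ as $\mathbf d$ and $\mathbf b$. Let $\Sigma\succeq I$ be the covariance matrix of the stacked disturbances given $S$. For an $S$-measurable vector $\mathbf x$, define the norm

$$\|\mathbf x\|_*=(E\,\mathbf x'\Sigma^{-1}\mathbf x)^{1/2}\le(E\|\mathbf x\|^2)^{1/2}.$$

Revealing $S$ cannot decrease the divergence, and $S$ has the same law under both hypotheses. The formula for a Gaussian shift gives

$$(2\,\mathrm{KL})^{1/2}\le\|\mathbf d-\mathbf b\|_* .$$

Put $j_0=\lceil T^{1/2}\rceil$. Split $\mathbf d=\mathbf d^{(1)}+\mathbf d^{(2)}$, where $\mathbf d^{(1)}$ collects the terms with $1-j_0\le\tau\le T+j_0$. We bound $\mathbf d^{(1)}$, $\mathbf d^{(2)}$ and $\mathbf b$ in turn.

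The vector $\mathbf d^{(1)}$ is the conditional covariance of the stacked disturbances with $\Xi=\theta\sum_{\tau=1-j_0}^{T+j_0}\phi_\tau\zeta_\tau$. The variance of a linear projection is at most the variance of the variable projected, so $\|\mathbf d^{(1)}\|_*^2\le E\,\Xi^2$. By (4) and Assumptions 1–3,

$$E\phi_t^2\zeta_t^2=a^q\Big\{f(z)\int\phi^2+o(1)\Big\},\qquad |E\phi_t\zeta_t\phi_{t+j}\zeta_{t+j}|\le C\rho_ja^{2q}\quad(j\ne0).$$

Hence

$$\|\mathbf d^{(1)}\|_*^2\le\theta^2Ta^q\Big\{f(z)\int\phi^2+o(1)\Big\}. \tag{B.4}$$

Next, by (B.3) and Minkowski's inequality, element $(i,t)$ of $\mathbf d^{(2)}$ has $L^2$ norm at most

$$C\theta a^{q/2}\{(t+j_0)^{-1}+(T+1-t+j_0)^{-1}\}.$$

Summing squares and using $N\le T$,

$$\|\mathbf d^{(2)}\|_*^2\le C\theta^2Na^q/j_0=o(\theta^2Ta^q). \tag{B.5}$$

Finally, since $\phi$ is admissible, $\gamma$ may be replaced by $\gamma-\pi$ in the definition of $b$. Minkowski's integral inequality and Assumption 4 give

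$$\|\mathbf b\|_*^2\le T\,E\|b(Z_t)\|^2\le C\theta^2Ta^{2q}(1+Na^{2p}). \tag{B.6}$$

The triangle inequality and (B.4)–(B.6) yield (B.2). ∎

The last lemma is a version of the standard bound for gradient descent under squared loss (see Cesa-Bianchi et al., 1996).

**Lemma 3.** *Let $(x_j,y_j)$, $j=1,\dots,n$, be independent copies of a square integrable pair $(x,y)$, with $y$ scalar. Put $Q(h)=E(y-h'x)^2$. Suppose that $\eta>0$ and*

$$2\eta\,E\{\|x\|^2(y-h'x)^2\}\le Q(h)\quad\text{for all }h.$$

*Let $h_0=0$, $h_j=h_{j-1}+\eta x_j(y_j-h_{j-1}'x_j)$ and $\bar h=n^{-1}\sum_{j=0}^{n-1}h_j$. Then $\Lambda(h)=Q(h)+\|h\|^2/(n\eta)$ satisfies $E\Lambda(\bar h)\le6\min_h\Lambda(h)$.*

**Proof.** Fix $h$, and put $u_j=y_j-h_{j-1}'x_j$ and $u_j^*=y_j-h'x_j$. Then

$$\|h_j-h\|^2=\|h_{j-1}-h\|^2+2\eta u_j(u_j^*-u_j)+\eta^2\|x_j\|^2u_j^2 .$$

Use $2u_j(u_j^*-u_j)\le u_j^{*2}-u_j^2$, take expectations and sum. For $j\le n$ this gives

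$$E\|h_j-h\|^2+\frac\eta2\sum_{i<j}EQ(h_i)\le n\eta\Lambda(h).$$

By convexity, $EQ(\bar h)\le2\Lambda(h)$ and $E\|\bar h\|^2\le2\|h\|^2+2n\eta\Lambda(h)\le4n\eta\Lambda(h)$. ∎
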